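# The largest eigenvalue of transformed data when the frequency is chosen from the sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao, Pan, Yang and Zhou test the independence of many variables through the sample covariance matrix of the transformed data $e^{itX}$. At a fixed frequency $t$ this needs no moment condition. We ask what is needed when $t$ may be chosen after the data are seen. We consider i.i.d. data, a dimension proportional to the sample size $n$, and a compact interval of positive frequencies on which $e^{itX}$ is nondegenerate. The largest eigenvalue of the centered matrix converges to the Marčenko–Pastur edge uniformly in $t$ if and only if the empirical characteristic function of $m$ observations has uniform error $o_P(m^{-1/4})$. The condition $L^{1/3}P(\log|X|>L)\to0$ is sufficient, and it is necessary when $X$ has a monotone density in each tail. For such laws with $P(\log|X|>L)=L^{-\alpha+o(1)}$, $\alpha>0$, the maximal excess of the largest singular value over the edge is $n^{-r+o(1)}$, where $r=\min\{\frac{2\alpha}{3\alpha+1},\frac{3\alpha-1}{2\alpha+2}\}$.

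**Keywords:** Empirical characteristic function; Heavy tails; Largest eigenvalue; Phase transition; Sample covariance matrices.

## 1 Introduction

An eigenvalue beyond the Marčenko–Pastur (M-P) edge is commonly read as evidence of dependence. For raw data this reading requires a finite fourth moment; see Yin, Bai and Krishnaiah (1988) and Bai, Silverstein and Yin (1988). Bao, Pan, Yang and Zhou, henceforth BPYZ, avoid moment conditions by replacing each observation $X$ with $e^{itX}$. They prove a central limit theorem for linear spectral statistics at a fixed $t$. Their numerical work, however, inspects a whole interval of frequencies.

This suggests the following question. *Can one produce a spurious outlier from independent data merely by tuning $t$ within a fixed interval?*

We show that one can, although the transformed entries are bounded and the M-P law holds uniformly in $t$. For every law with $e^{itX}$ nondegenerate on the interval, we give a necessary and sufficient condition for the absence of such outliers. For laws with monotone tail densities, it is a weak moment condition of order $1/3$ on $\log^+|X|$. If, moreover, the tail of $\log|X|$ has index $\alpha$, we determine the polynomial order of the excess over the edge. Its exponent changes form at $\alpha=1$ and approaches the Tracy–Widom value $2/3$ only as $\alpha\to\infty$.

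Several lines of work are close to ours. Csörgő (1981) and Marcus (1981) studied weak convergence of the empirical characteristic function, where logarithmic tails also matter. Franguridi and Moon (2022) bounded the norm of a random matrix uniformly in a parameter, up to a constant factor, which does not locate the edge. Loubaton and Rosuel (2020) localized eigenvalues uniformly over Fourier frequencies for Gaussian time series, using a grid of polynomial size. Combined with such a grid, the rigidity theorem of Bloemendal et al. (2014) handles our problem when $E|X|^\delta<\infty$ for some $\delta>0$. Sodin (2015) and Yang (2026) studied families of matrices on the Tracy–Widom scale or within logarithmic factors of it. In our setting the number of essentially different matrices is exponential in a power of $n$, and these results do not apply.

Our lower bound selects a frequency that imitates a rank-one signal, using Riesz products and a second moment argument. It also uses the stability of the top eigenspace under partial resampling, a phenomenon studied for the top eigenvector by Bordenave, Lugosi and Zhivotovskiy (2020). The upper bounds use the light and heavy pairs of Friedman, Kahn and Szemerédi (1989), together with a chaining argument that penalizes localized vectors. We also need a small deviation inequality of the kind proved for symmetric entries by Feldheim and Sodin (2010) and Brailovskaya and van Handel (2024). Our entries are not symmetric, so we include a proof. The idea of comparing moments with a smaller Gaussian matrix comes from the latter paper and from Bandeira and van Handel (2016).

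Section 2 gives the notation and the results we quote. Section 3 states the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminary

Let $X_{jk}$, $1\le j\le p$, $1\le k\le n$, be i.i.d. copies of a real random variable $X$. This is the null hypothesis of BPYZ. Put

$$\mu(t)=Ee^{itX},\qquad \sigma^2(t)=1-|\mu(t)|^2,\qquad q(L)=P(|X|>e^L),\qquad \gamma=1+\sqrt{p/n},\qquad N=np.$$

Let $\hat\mu_m$ be the empirical characteristic function of $m$ independent copies of $X$. Write $\mathbf Y(t)=(e^{itX_{jk}})$, $\mathbf Z(t)=\mathbf Y(t)-E\mathbf Y(t)$ and $\mathbf Q=\mathbf I_n-n^{-1}\mathbf 1\mathbf 1^T$. The centered sample covariance matrix of BPYZ is

$$\mathcal S_e(t)=n^{-1}\mathbf Y(t)\mathbf Q\mathbf Y(t)^*.$$

Its largest eigenvalue is $\lambda_1(t)=\|\mathbf Z(t)\mathbf Q\|^2/n$.

We call a $p\times n$ matrix $\mathbf W$ *standard* if the variables $\sqrt n\,W_{jk}$ are independent, complex, centered, of variance one, and bounded by a constant $K$. Their laws may depend on $n$. Below, $p/n$ stays in a compact subset of $(0,\infty)$, and constants may depend on this set and on $K$.

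**Proposition 1** (Bloemendal et al. (2014), Theorems 2.5, 2.8, 2.10 and Remarks 2.7, 2.11). *Let $\mathbf W$ be standard, with singular values $s_1\ge s_2\ge\cdots$ and singular vectors $u_i,v_i$. Fix $\varepsilon,D>0$ and deterministic unit vectors $a,b$. For large $n$, with probability at least $1-n^{-D}$, the following hold for all $i\le\min(p,n)/2$.*

1. $C^{-1}(i/n)^{2/3}-n^{\varepsilon-2/3}\le\gamma-s_i\le C(i/n)^{2/3}+n^{\varepsilon-2/3}$.
2. $|a^*u_i|^2+|b^*v_i|^2\le n^{\varepsilon-1}$.
3. $|n^{-1}\operatorname{tr}(\gamma^2+n^{-1/2}-\mathbf W^*\mathbf W)^{-1}-\gamma^{-1}|\le\varepsilon$.

**Proposition 2.**

1. (Talagrand (1995).) *A convex 1-Lipschitz function of independent complex variables bounded by $K$ differs from its median by more than $x$ with probability at most $Ce^{-x^2/C}$.*
2. (Klein and Rio (2005).) *Let $\zeta_i$ be independent centered continuous processes on an interval, with $|\zeta_i|\le U$ and $\sum_iE|\zeta_i(t)|^2\le V$. Then $\xi=\sup_t|\sum_i\zeta_i(t)|$ satisfies $P(\xi>2E\xi+C\sqrt{Vx}+CUx)\le e^{-x}$.*
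3. (Bandeira and van Handel (2016).) *Let a $p\times n$ matrix have independent centered entries bounded by $U$, whose variances sum to at most $V$ in each row and column. Its norm is at most $C(\sqrt V+U\sqrt{\log n})$, both in expectation and with probability at least $1-n^{-2}$.*
4. (Hanson–Wright inequality; Adamczak (2015) with part 1.) *Let $y$ have independent centered complex coordinates of variance one, bounded by $K$. For Hermitian $\mathbf B$, the variable $\xi=y^*\mathbf By-\operatorname{tr}\mathbf B$ satisfies*
$$P(|\xi|>x)\le2\exp\big(-C^{-1}\min\{x^2/\|\mathbf B\|_{HS}^2,\ x/\|\mathbf B\|\}\big).$$
*Consequently there is $c_0\in(0,1]$ such that $Ee^\xi\le\exp(C\|\mathbf B\|_{HS}^2)$ whenever $\|\mathbf B\|\le c_0$.*

## 3 Main Results

We use the following assumptions.

(**a**) $p=p(n)$ and $p/n\to c\in(0,\infty)$.

(**b**) $I=[t_0,t_1]$ is fixed, $0<t_0<t_1<\infty$, and $\inf_I\sigma>0$.

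(**c**) For some $x_0>0$, the law of $X$ on $\{|x|>x_0\}$ has a density that is nonincreasing on $(x_0,\infty)$ and nondecreasing on $(-\infty,-x_0)$.

The last part of (**b**) holds for every nonlattice law. The first theorem needs no further regularity.

**Theorem 1.** *Under* (**a**) *and* (**b**)*, the following two statements are equivalent:*

$$\sup_{t\in I}\big|\lambda_1(t)-\sigma^2(t)(1+\sqrt c)^2\big|\to0\quad\text{in probability},\tag{3.1}$$

$$m^{1/4}\sup_{t\in I}|\hat\mu_m(t)-\mu(t)|\to0\quad\text{in probability}.\tag{3.2}$$

**Theorem 2.** *Under* (**a**) *and* (**b**)*, (3.1) holds if*

$$L^{1/3}P(\log|X|>L)\to0\qquad(L\to\infty).\tag{3.3}$$

*If* (**c**) *also holds, then (3.3) is necessary for (3.1).*

**Remark 1.** Necessity requires some regularity. If $X=x_k$ with probability $2^{-k}$, then $E\sup_t|\hat\mu_m-\mu|\le\sum_k(2^km)^{-1/2}$. Thus (3.2) holds however fast $x_k$ grows.

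**Remark 2.** The M-P law itself holds uniformly on $I$ with no tail condition. Indeed, $|s-t|\le h$ implies $\|\mathbf Y(t)-\mathbf Y(s)\|_{HS}^2\le\sum\min(2,h|X_{jk}|)^2$. The Hoffman–Wielandt inequality then reduces the claim to finitely many frequencies.

The next theorem measures the excess

$$\Delta_n=\sup_{t\in I}\big(\sqrt{\lambda_1(t)}-\gamma\sigma(t)\big).$$

**Theorem 3.** *Assume* (**a**)*,* (**b**) *and* (**c**)*, and let $q(L)=L^{-\alpha+o(1)}$ for some $\alpha\in(0,\infty)$. Set*

$$r(\alpha)=\begin{cases}\dfrac{3\alpha-1}{2\alpha+2},&\alpha\le1,\\[2mm] \dfrac{2\alpha}{3\alpha+1},&\alpha\ge1.\end{cases}$$

*Then, for every $\varepsilon>0$,*

$$P\big(n^{-r(\alpha)-\varepsilon}\le\Delta_n\le n^{-r(\alpha)+\varepsilon}\big)\to1.$$

The theorem covers the log-Pareto laws, and the log-Cauchy law with $\alpha=1$. For $\alpha<1/3$ the spurious outlier diverges. For every $\alpha$, a test that scans $I$ and rejects when $\sqrt{\lambda_1(t)}$ exceeds $\gamma\sigma(t)$ by $n^{-2/3}(\log n)^C$ has size tending to one.

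**Remark 3.** The following heuristic explains the two phases. Moving $t$ by $e^{-L}$ changes only about a fraction $q(L)$ of the entries. These run through exponentially many (in $L$) phase patterns, one of which imitates a rank-one signal of strength $\sqrt{Lq(L)/n}$. There are two constraints. First, $L$ cannot usefully exceed the number $n^2q(L)$ of moving entries. Second, the signal survives the accompanying noise only if its strength exceeds $q(L)^2$. The first constraint is active for $\alpha<1$ and the second for $\alpha>1$.

## 4 Conclusion

The transformation of BPYZ removes all moment conditions at a fixed frequency. Once the frequency is tuned over an interval, the largest eigenvalue requires exactly (3.2). This condition is mild, since $E(\log^+|X|)^{1/3}<\infty$ suffices. Under the assumptions of Theorem 3, however, tuning always moves the eigenvalue polynomially beyond the Tracy–Widom scale. We have not determined the factor $n^{o(1)}$ in that theorem, and we have studied only the null hypothesis.

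## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* **20**.

Bai, Z. D., Silverstein, J. W. and Yin, Y. Q. (1988). A note on the largest eigenvalue of a large dimensional sample covariance matrix. *J. Multivariate Anal.* **26**.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44**.

Bao, Z., Pan, G., Yang, Y. and Zhou, W. Detecting linear and nonlinear dependence for a large number of random variables. Manuscript.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* **19**.

Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* **177**.

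Brailovskaya, T. and van Handel, R. (2024). Extremal random matrices with independent entries and matrix superconcentration inequalities. arXiv:2401.06284.

Csörgő, S. (1981). Limit behaviour of the empirical characteristic function. *Ann. Probab.* **9**.

Dubbs, A., Edelman, A., Koev, P. and Venkataramana, P. (2013). The beta-Wishart ensemble. *J. Math. Phys.* **54**.

Feldheim, O. N. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* **20**.

Franguridi, G. and Moon, H. R. (2022). A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. *Econometric Theory* **38**.

Friedman, J., Kahn, J. and Szemerédi, E. (1989). On the second eigenvalue in random regular graphs. *Proc. 21st ACM STOC*.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**.

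Loubaton, P. and Rosuel, A. (2020). Large random matrix approach for testing independence of a large number of Gaussian time series. arXiv:2007.08806.

Marcus, M. B. (1981). Weak convergence of the empirical characteristic function. *Ann. Probab.* **9**.

Sodin, S. (2015). A limit theorem at the spectral edge for corners of time-dependent Wigner matrices. *Int. Math. Res. Not.*

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81**.

Yang, X. (2026). A law of fractional logarithm for nested complex sample covariance matrices. arXiv:2609.27804.

Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* **78**.

## 5 Appendix

Throughout, $n$ is large and "w.h.p." means with probability tending to one. Every standard matrix built from the data below has $K\le4/\inf_I\sigma$, and we fix this value of $K$.

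### 5.1 Two estimates at a fixed frequency

**Lemma 1.** *If $\mathbf W$ is standard and $1\le x\le n$, then $P(\|\mathbf W\|>\gamma+C(x/n)^{2/3})\le Cne^{-x}$.*

*Proof. Step 1: nested projections.* Let $y\in\mathbb C^p$ be as in Proposition 2(4). Let $\mathbf P_1\le\dots\le\mathbf P_p$ be orthogonal projections with $\operatorname{tr}\mathbf P_j=j$, and put $V_j=\|\mathbf P_jy\|^2$. We claim that, for some $\kappa=\kappa(K)\ge1$ and all $j_1\le\dots\le j_m$,

$$E\prod_{i=1}^mV_{j_i}\le\prod_{i=1}^m\big(j_i+\kappa(i-1)\big).\tag{5.1}$$

Put $T=\sum_i\min\{1,(i-1)/j_i\}$. Since $(1+x)e^{C\min(1,x)}\le1+2e^Cx$ for $x\ge0$, it suffices to bound the left side by $e^{CT}\prod_i(j_i+i-1)$.

Let $s\ge1$ be the least integer with $\sum_{i>s}1/j_i\le c_0/3$. Set $\mathbf B=\sum_{i>s}\mathbf P_{j_i}/j_i$ and $\xi=y^*\mathbf By-\operatorname{tr}\mathbf B$. For $i>s$ we have $(i-s)/j_i\le c_0/3$. Therefore

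$$\prod_{i>s}\frac{V_{j_i}}{j_i}\le e^\xi,\qquad\|\mathbf B\|\le\min(c_0/3,T),\qquad\|\mathbf B\|_{HS}^2\le2\sum_{i>s}\frac{i-s}{j_i}\le2T.$$

Proposition 2(4) gives $\|V_j\|_{L^k}\le C(j+k)$, $\|\xi\|_{L^6}^2\le CT$ and $Ee^{3|\xi|}\le2e^{CT}$.

Suppose that $s=1$. With $\mathbf P=\mathbf P_{j_1}$ and $\mathbf D=\operatorname{diag}(Ey_l^2)$,

$$EV_{j_1}\xi=\operatorname{tr}\mathbf{PB}+\operatorname{tr}(\mathbf{PDB}^T\bar{\mathbf D})+O\Big(\sum_lP_{ll}B_{ll}\Big)\le Cj_1\|\mathbf B\|.$$

Now $e^\xi\le1+\xi+\xi^2e^{|\xi|}$ and Hölder's inequality give $EV_{j_1}e^\xi\le j_1e^{CT}$, as required.

Suppose that $s\ge2$. If $j_s\le s$, then $T\ge(s-1)/2$. Otherwise $T\ge(s-1)\sum_{i\ge s}1/j_i\ge(s-1)c_0/3$. In both cases $s\le CT$. Hölder's inequality bounds the left side of (5.1) by

$$C^se^{CT}\prod_{i\le s}(j_i+2s)\prod_{i>s}j_i.$$

For $i\le s$ we have $j_i+2s\le4(j_i+i-1)s/i$. Since $s^s/s!\le e^s$, (5.1) follows.

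*Step 2: comparison with a $\beta$-ensemble.* Passing to the adjoint, assume $n\le p$. Let $g_1,\dots,g_p$ be independent and nonnegative, with $g_j^2$ gamma distributed of shape $1/\kappa$ and scale $\kappa$. The right side of (5.1) equals $E\prod_i(g_1^2+\dots+g_{j_i}^2)$. This follows by induction on $m$, because the longest sum is independent of the ratios of the other sums to it.

Let $\mathcal C$ be the cone of polynomials with nonnegative coefficients in $\pi_k=\operatorname{tr}\mathbf S^k$, $k\ge1$. Let $\mathbf S\ge0$ have decreasingly ordered eigenvalue matrix $\boldsymbol\Lambda$, and define $\mathcal TF(\mathbf S)=EF(\boldsymbol\Lambda+gg^T)$.

For $F\in\mathcal C$, the quantity $F(\mathbf S+yy^*)$ is a polynomial with nonnegative coefficients in the $\pi_k$ and the $y^*\mathbf S^ly$, $l\ge0$. By summation by parts, $y^*\mathbf S^ly$ is a nonnegative combination of the $V_j$, where $\mathbf P_j$ projects on the top $j$ eigenvectors. Hence (5.1) gives $EF(\mathbf S+yy^*)\le\mathcal TF(\mathbf S)$.

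The joint cumulant of $g^T\boldsymbol\Lambda^{l_1}g,\dots,g^T\boldsymbol\Lambda^{l_m}g$ is $(m-1)!\,\kappa^{m-1}\operatorname{tr}\mathbf S^{l_1+\dots+l_m}$. Thus $\mathcal T\mathcal C\subset\mathcal C$. Removing the columns one at a time, we obtain

$$EF(n\mathbf{WW}^*)\le\mathcal T^nF(0).$$

By Theorem 3 of Dubbs et al. (2013), after $n$ steps of the chain $\mathcal T$ from zero, the nonzero eigenvalues have density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta(p-n+1)/2-1}e^{-\beta\lambda_i/2},\qquad\beta=2/\kappa.$$

*Step 3: comparison with a real Gaussian matrix.* Write $\partial_l=\partial/\partial\pi_l$. Integration by parts in this density gives, for $k\ge1$,

$$\begin{aligned}E\pi_1F&=E\Big[pnF+\kappa\sum_ll\pi_l\partial_lF\Big],\\ E\pi_{k+1}F&=E\Big[\big(p+n+(\kappa-1)k\big)\pi_kF+\sum_{l=1}^{k-1}\pi_l\pi_{k-l}F+\kappa\sum_ll\pi_{k+l}\partial_lF\Big].\end{aligned}$$

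Let $\boldsymbol\Gamma$ be a real standard Gaussian matrix of size $p'\times n'$, where $p'=\lceil p/\kappa\rceil$ and $n'=\lceil n/\kappa\rceil$. Its moments satisfy these identities with parameters $(p',n',2)$. Hence the variables $\kappa^{k+1}\operatorname{tr}(\boldsymbol\Gamma\boldsymbol\Gamma^T)^k$ satisfy them with the coefficients $(p,n,\kappa-1,\kappa)$ increased to $(\kappa p',\kappa n',\kappa,2\kappa^2)$. Induction on the total degree compares all mixed moments, and so

$$E\operatorname{tr}(n\mathbf{WW}^*)^k\le\kappa^{k+1}E\operatorname{tr}(\boldsymbol\Gamma\boldsymbol\Gamma^T)^k.$$

Theorem 1.4 of Brailovskaya and van Handel (2024), together with Gaussian concentration for large $h$, gives

$$P\big(\|\boldsymbol\Gamma\|>(\sqrt{p'}+\sqrt{n'})(1+h)\big)\le Ce^{-nh^{3/2}/C},\qquad h\ge0.$$

By Young's inequality, $E\|\mathbf W\|^{2k}\le Cn\gamma^{2k}e^{Ck^3/n^2}$ for $k\le n$. Apply Markov's inequality with $k=\lceil x^{1/3}n^{2/3}\rceil$. ∎

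Put $\phi(k)=\sqrt{(k/n)\log(e(n+p)/k)}$ and $\phi(0)=0$. For unit vectors $u,v$ define

$$\ell(u)=\max_J\big(\|u_J\|^2-C_0\phi(|J|)\big)\in[0,1],\qquad\ell(u,v)=\max\{\ell(u),\ell(v)\}.$$

Here $J$ runs over all sets of coordinates, and $u_J$ is the restriction of $u$ to $J$. The constant $C_0$ is fixed by the next lemma.

**Lemma 2.** *There are $c_1,C_0,C>0$ such that, if $\mathbf W$ is standard and $x\ge\log n$, then with probability at least $1-Ce^{-x}$ all unit $u,v$ satisfy*

$$|u^*\mathbf Wv|\le\gamma-c_1\ell(u,v)+C\sqrt{x/n}.$$

*Proof.* It suffices to treat $\ell(u)$, since we may apply the result to $\sqrt{n/p}\,\mathbf W^*$. Let $J$ be a set of $k$ rows, with $1\le k\le\delta n$ and $\delta\le c/4$. Let $\mathbf W_J$ consist of these rows and $\mathbf W'$ of the others. Put $z=\gamma^2+\sqrt{k/n}$ and $\mathbf R=(z-\mathbf W'^*\mathbf W')^{-1}$. By Proposition 1, w.h.p. and uniformly in $J$,

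$$0<\mathbf R\le2\sqrt{n/k},\qquad n^{-1}\operatorname{tr}\mathbf R\le1-3\theta,$$

where $\theta>0$ depends only on $c$.

For a unit $a\in\mathbb C^k$, the quantity $a^*\mathbf W_J\mathbf R\mathbf W_J^*a$ is a quadratic form in the entries of $\sqrt n\,\mathbf W_J$. Its operator norm and squared Hilbert–Schmidt norm are at most $\|\mathbf R\|/n$. It therefore differs from $n^{-1}\operatorname{tr}\mathbf R$ by more than $\theta$ with conditional probability at most $2e^{-\sqrt{nk}/C}$. For small $\delta$, a $1/4$-net of size $9^{2k}$ shows that $\|\mathbf W_J\mathbf R\mathbf W_J^*\|\le1-\theta$ w.h.p.

Equivalently, $\|\mathbf D_J\mathbf W\|^2\le z$, where $\mathbf D_J$ multiplies the rows in $J$ by $(1-\theta)^{-1/2}$. This bounds the median of $\|\mathbf D_J\mathbf W\|$. By Proposition 2(1) and a union bound, with probability at least $1-Ce^{-x}$,

$$\|\mathbf D_J\mathbf W\|\le\gamma+C\phi(|J|)+C\sqrt{x/n}\qquad\text{for all }1\le|J|\le\delta n.$$

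Now use $|u^*\mathbf Wv|\le(1-\theta\|u_J\|^2)^{1/2}\|\mathbf D_J\mathbf W\|$. The cases $J=\emptyset$ and $|J|>\delta n$ follow from the case $|J|=1$ once $C_0\phi(\delta n)\ge1$. ∎

### 5.2 The large observations

Let $\Omega_L=\{(j,k):|X_{jk}|>e^L\}$. Write $\mathbf Z(t)=\mathbf A_L(t)+\mathbf B_L(t)$, where the two matrices are the centered versions of $(e^{itX_{jk}}1_{\Omega_L^c})$ and $(e^{itX_{jk}}1_{\Omega_L})$. Let $\mathbf E_L$ be the indicator matrix of $\Omega_L$ minus its mean. With probability at least $1-n^{-2}$,

$$\|\mathbf E_L\|\le C\big(\sqrt{nq(L)}+\sqrt{\log n}\big).\tag{5.2}$$

On this event, if $\ell(u,v)\le\rho$ and $\rho\ge n^{-1/2}$, then

$$\sum_{\Omega_L}|u_j|^2|v_k|^2\le C(\log n)^3\big(q(L)+\rho^2\big).\tag{5.3}$$

To see this, note that the $k$ largest numbers $|u_j|^2$ sum to at most $\rho+C\sqrt{k\log n/n}$. Split them at rank $\lfloor\rho^2n/\log n\rfloor$. The head has $\ell^1$ norm at most $C\rho$. In the tail, the term of rank $k$ is at most $C\sqrt{\log n/(nk)}$, so the tail has $\ell^2$ norm at most $C\log n/\sqrt n$. Split $(|v_k|^2)$ in the same way. The entries of $\mathbf E_L$ are bounded by one, so the sum in (5.3) is at most

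$$q(L)+C\rho^2+C\|\mathbf E_L\|\Big(\rho\frac{\log n}{\sqrt n}+\frac{\log^2n}n\Big).$$

This proves (5.3).

With independent symmetric signs $\epsilon_i$, put

$$R_m=E\sup_{t\in I}\Big|\sum_{i\le m}\epsilon_ie^{itX_i}\Big|,\qquad\Lambda_n=\sum_{l\ge0:\,2^l\le N}2^{-l/2}R_{2^l}.$$

**Lemma 3.** *If $\max\{q(L),1/n\}\le q\le1$, then w.h.p.*

$$\sup_{t\in I}\|\mathbf B_L(t)\|\le C\log(e/q)\big(\sqrt{qn}+\sqrt{\log n}\big)+C\Lambda_n.$$

*Proof.* It suffices to bound $|u^*\mathbf B_L(t)v|$ for $u,v$ in $1/4$-nets of size $e^{Cn}$. Let $u^{(a)}$ be the part of the vector $(|u_j|)$ with values in $(2^{-a-1},2^{-a}]$, and define $v^{(b)}$ likewise. A pair $(j,k)$ from these parts has level $s=a+b$. Call it light if $2^{-s}\le\sqrt{q/n}$, heavy if $2^{-s}>1/\sqrt{qn}$, and medium otherwise.

Order the light weights $\bar u_jv_k$ by decreasing modulus. Those with rank in $[2^l,2^{l+1})$ have modulus at most $2^{-l/2}$. By symmetrization and contraction, the expected supremum of the light sum is at most $C\Lambda_n$. Apply Proposition 2(2) with $V=q$, $U=2\sqrt{q/n}$ and $x=Cn$. It bounds this supremum by $C\Lambda_n+C\sqrt{qn}$, simultaneously over the nets.

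The heavy pairs contribute at most $8\sqrt{qn}\sum|u_jv_k|^2\le8\sqrt{qn}$.

For the medium pairs use $|\mathbf B_L(t)_{jk}|\le(\mathbf E_L)_{jk}+2q$. The constant term contributes at most $8q\sqrt{n/q}$. At each level $s$, the other term contributes $\sum_a(u^{(a)})^T\mathbf E_Lv^{(s-a)}\le\|\mathbf E_L\|$, by Cauchy–Schwarz. There are $O(\log(e/q))$ medium levels, and (5.2) finishes the proof. ∎

**Lemma 4.** *For $L\ge1$,*

$$R_m\le C\sqrt m\Big(1+\sum_{l\ge0:\,2^l\le L}\sqrt{2^lq(2^l)}\Big)+mq(L).$$

*Proof.* Condition on the $X_i$, and suppose that $k$ of them satisfy $2^l<\log|X_i|\le2^{l+1}$. Their signed sum is sub-Gaussian for the metric $\sqrt k\min(2,e^{2^{l+1}}|s-t|)$. Dudley's bound gives an expected supremum of at most $C\sqrt{k2^l}$, and $Ek\le mq(2^l)$. Likewise, the terms with $|X_i|\le e$ contribute at most $C\sqrt m$. Each remaining term has modulus one. ∎

Under (**c**) and for large $L$, the density of $X$ multiplied by $1(|x|>e^L)$ has total variation at most $8e^{-L}$. Integration by parts gives

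$$\big|Ee^{ihX}1(|X|>e^L)\big|\le8e^{-L}/|h|.\tag{5.4}$$

Let $d\omega$ be the uniform law on the unit circle. Comparing a Riemann sum with its integral shows that, uniformly in $t\in I$ and $\omega$,

$$P\big(e^{itX}\in d\omega,\ |X|>e^L\big)=\big(q(L)+O(e^{-L})\big)\,d\omega.\tag{5.5}$$

For complex $|a|\le1$, let $\nu_a(d\omega)=(1+\operatorname{Re}\bar a\omega)\,d\omega$. This law has mean $a/2$.

**Lemma 5.** *Assume* (**c**)*. Let $L\ge n^\varepsilon$ for a fixed $\varepsilon>0$, and let $q(3L)\ge1/n$. Let $\mathcal G$ be generated by $\Omega_{L/2}$, $\Omega_{3L}$, the observations outside $\Omega_{L/2}$, and any variables independent of the data. Let $a_{jk}$ be $\mathcal G$-measurable and zero outside $\Omega_{3L}$, with $|a_{jk}|\le1$ and $\sum|a_{jk}|^2\le L$.*

*Then there is a randomized frequency $\tau\in[t_0,t_0+e^{-L}]$ such that the law of $(e^{i\tau X_{jk}})_{\Omega_{L/2}}$ given $\mathcal G$ is at expected total variation distance $o(1)$ from $\bigotimes_{\Omega_{L/2}}\nu_{a_{jk}}$.*

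*Proof.* Condition on $\mathcal G$. For $1\le l\le M=\lfloor e^L\rfloor$, put

$$\tau_l=t_0+le^{-2L},\qquad w_l=\prod_{\Omega_{3L}}\big(1+\operatorname{Re}\bar a_{jk}e^{i\tau_lX_{jk}}\big),\qquad\bar w=\frac1M\sum_lw_l.$$

By (5.4), the characteristic function of $X$ given $|X|>e^{3L}$ has modulus at most $8ne^{-L}$ at all $|h|\ge e^{-2L}$. Hence $Ew_l$, and $Ew_lw_{l'}$ for $l\ne l'$, equal $1+O(n^3e^{-L})$, while $Ew_l^2\le2e^{L/2}$. Thus $E(\bar w-1)^2\to0$.

Choose $\tau=\tau_l$ with probability $w_l/(M\bar w)$. Let $0\le F\le1$ be a function of the phases on $\Omega_{3L}$, and let $F_l$ be its value at frequency $\tau_l$. The expectation of $F$ at $\tau$ differs from $M^{-1}\sum_lEw_lF_l$ by at most $E|\bar w-1|$. By (5.5), each $Ew_lF_l$ equals $\int F\,d\bigotimes\nu_{a_{jk}}+o(1)$, uniformly in $l$ and $F$.

The observations in $\Omega_{L/2}\setminus\Omega_{3L}$ are conditionally independent of $\tau$ and of those in $\Omega_{3L}$. By (5.5) at levels $L/2$ and $3L$, replacing their phases by independent uniform ones costs $O(Ne^{-L/2})$ in expected total variation. ∎

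### 5.3 Proof of Theorem 1

Put $D_m=mE\sup_I|\hat\mu_m-\mu|$, which is nondecreasing in $m$. The bounded differences inequality gives $m\sup_I|\hat\mu_m-\mu|=D_m+O_P(\sqrt m)$. Symmetrization gives $D_m\le2R_m\le4D_m+2\sqrt m$. Therefore

$$(3.2)\iff D_m=o(m^{3/4})\iff R_m=o(m^{3/4}).$$

For fixed $L$, Proposition 2(3) and the inequality $\sup_I\|g\|\le\|g(t_0)\|+\int_I\|g'\|$ give

$$E\sup_I\|\mathbf A_L'(t)\|\le C_L\sqrt n,\qquad E\sup_I|\mathbf 1^T\mathbf A_L(t)\mathbf 1|\le C_Ln.\tag{5.6}$$

*Sufficiency.* Assume (3.2), so that $\Lambda_n=o(\sqrt n)$. By Lemma 3, a large fixed $L$ makes $\sup_I\|\mathbf B_L(t)\|/\sqrt n$ arbitrarily small w.h.p. Together with (5.6), this shows that $\mathbf Z(t)/\sqrt n$ is asymptotically equicontinuous in operator norm, in probability. At each fixed $t$, the norm $\|\mathbf Z(t)\mathbf Q\|$ lies between the two largest singular values of $\mathbf Z(t)$. Proposition 1(1) now gives (3.1).

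*Necessity.* Assume (3.1). Fix a small $\delta>0$ and an $L$ with $q(L)\le\delta^2$. Below, the constants $C,c_2,c_3$ do not depend on $\delta$.

Form $\tilde X_{jk}$ by replacing each observation in $\Omega_L$ with an independent copy of $X$ conditioned on $|X|\le e^L$. The array $\tilde X$ is i.i.d. and independent of the process $\mathbf B_L$. Partition $I$ into finitely many intervals $I'$ of length at most $\delta/(4C_L)$, on each of which $\sigma$ varies by at most $\delta$.

Fix $s\in I'$, and let $\tilde{\mathbf Z}$ be the centered version of $(e^{is\tilde X_{jk}})$. Its entries have standard deviation $\tilde\sigma=\sigma(s)+O(\delta)$. The entries of $\mathbf A_L(s)-\tilde{\mathbf Z}$ have variance at most $\delta^2$. By Proposition 2(3) and (5.6), with probability at least $3/4-o(1)$,

$$\sup_{t\in I'}\|\mathbf Z(t)-\tilde{\mathbf Z}-\mathbf B_L(t)\|\le C\delta\sqrt n.\tag{5.7}$$

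The complex span of the top two right singular vectors of $\tilde{\mathbf Z}\mathbf Q$ contains a unit vector $v$ with $v^Tv=0$, because a quadratic form on $\mathbb C^2$ has a nontrivial zero. Also $\mathbf 1^Tv=0$. Let $u$ be the same combination of the left singular vectors. Interlacing and Proposition 1(1) give

$$u^*\tilde{\mathbf Z}v=(\gamma\tilde\sigma+o_P(1))\sqrt n.$$

Lemma 2 then gives $\ell(u,v)=o_P(1)$.

For a deterministic array $w$, define

$$\Psi(w)=E\sup_{t\in I'}\operatorname{Re}\sum_{j,k}w_{jk}\mathbf B_L(t)_{jk}.$$

Take $w_{jk}=\bar u_jv_k$. Given $\tilde X$, the supremum equals $\Psi(w)+O_P(1)$, by bounded differences. By (3.1) and (5.7), it is at most $C\delta\sqrt n$ with probability at least $1/2$. We can therefore fix a realization of $(u,v)$ with

$$\Psi(w)\le C\delta\sqrt n,\qquad\ell(u,v)\le1/8.$$

For any angle $\vartheta$, the real vector $x=\operatorname{Re}(e^{i\vartheta}v)$ has sum zero and $\|x\|^2=1/2$. The set $J=\{k:x_k^2\ge1/(4n)\}$ satisfies $\|v_J\|^2\ge1/4$. Since $\ell(v)\le1/8$, we have $|J|\ge n/C$, and hence $\sum_k(x_k)_+\ge c_2\sqrt n$. Similarly $\|u\|_1\ge c_2\sqrt n$. It follows that

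$$\sum_{j,k}\big(\operatorname{Re}e^{i\vartheta}w_{jk}\big)_+\ge c_3n\qquad\text{for every }\vartheta.$$

The left side is the support function of the convex set $\{\sum d_{jk}w_{jk}:0\le d_{jk}\le1\}$. This set thus contains the disc of radius $c_3n$ about zero.

The function $\Psi$ is convex and invariant under permutations of the $N$ entries. By Jensen's inequality, it does not increase when entries are set to zero. By convexity, it does not increase when they are multiplied by numbers in $[0,1]$. Choose $d$ with $\sum d_{jk}w_{jk}=c_3ne^{i\vartheta}$ and average over permutations. We obtain

$$\frac{c_3n}N\,E\sup_{I'}\operatorname{Re}\big(e^{i\vartheta}\mathbf 1^T\mathbf B_L(t)\mathbf 1\big)\le\Psi(w)\le C\delta\sqrt n.$$

Use this for $e^{i\vartheta}\in\{\pm1,\pm i\}$ and for the finitely many $I'$. Each supremum has standard deviation $O(n)$. Together with (5.6), this gives $D_N\le C\delta n^{3/2}+O(n)$. As $\delta$ is arbitrary, $D_N=o(N^{3/4})$. Since $N\sim cn^2$ and $D_m$ is nondecreasing, $D_m=o(m^{3/4})$. ∎

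### 5.4 Proof of Theorem 2

Under (3.3), Lemma 4 with $L=m^{3/4}$ gives $R_m=o(m^{3/4})$. Hence (3.1) holds.

Now assume (**c**), and suppose that (3.3) fails. Then $q:=q(3L)\ge\delta L^{-1/3}$ for some $\delta>0$ along a sequence $L\to\infty$. Take $n=\lfloor L^{2/3}\rfloor$, so that $q\ge\delta/(2\sqrt n)$.

Set $a_{jk}=a=\delta'/(q\sqrt n)$ on $\Omega_{3L}$. For a small constant $\delta'$ we have $a\le1$ and, w.h.p., $a^2|\Omega_{3L}|\le2\delta'^2p/q\le L$. On the exceptional event set all $a_{jk}=0$. Let $\tau$ be given by Lemma 5.

Outside $\Omega_{L/2}$, the phases at $\tau$ and $t_0$ differ by at most $e^{-L/2}$. By (5.4), their sum at $\tau$ is $N\mu(\tau)+O_P(n)$. By Lemma 5, the sum over $\Omega_{L/2}$ is $(\frac12+o_P(1))aqN+O_P(n)$. Since $aqN\asymp N^{3/4}$, (3.2) fails. By Theorem 1, so does (3.1). ∎

### 5.5 Proof of Theorem 3: the lower bound

*Step 1: parameters.* Let $L=n^\zeta$, where

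$$\frac1{3\alpha+1}<\zeta<\min\Big\{\frac2{\alpha+1},\frac1\alpha\Big\}.$$

Put $q=q(3L)$ and $\theta=\sqrt{Lq/n}=n^{((1-\alpha)\zeta-1)/2+o(1)}$. Note that $q(L/2)=n^{o(1)}q$.

The exponent of $\theta$ approaches $-r(\alpha)>-2/3$ as $\zeta$ approaches the left endpoint if $\alpha\ge1$, and the right endpoint if $\alpha<1$. Fix $\zeta$ near that endpoint. The constraints on $\zeta$ say that $q^2/\theta$, $L/(qn^2)$ and $1/(qn)$ decay polynomially. For all small $\varepsilon>0$, therefore,

$$\eta:=n^{-2\varepsilon}\min(1,\theta)\ge n^\varepsilon\max(q^2,n^{-2/3}),\qquad qn\ge n^{2\varepsilon}.$$

It suffices to prove that $\Delta_n\ge n^{-\varepsilon}\theta/3$ w.h.p.

*Step 2: stability of the top singular space.* Let $\omega_{jk}$ and $\omega'_{jk}$ be independent uniform phases. Form $\hat{\mathbf Y}$ and $\hat{\mathbf Y}'$ from $\mathbf Y(t_0)$ by replacing the entries in $\Omega_{L/2}$ with $\omega$ and $\omega'$, respectively. Each matrix has i.i.d. entries with standard deviation $\hat\sigma=\sigma(t_0)+O(e^{-L/2})$. Let $\mathbf W,\mathbf W'$ be the associated standard matrices, and put

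$$\mathbf H=\begin{pmatrix}0&\mathbf W\\ \mathbf W^*&0\end{pmatrix},\qquad\mathbf G=(\mathbf H-\gamma-i\eta)^{-1}.$$

Define $\mathbf H',\mathbf G'$ likewise. By Proposition 1(1) and (2), outside an event of probability $O(n^{-D})$ for any $D$, every row and column of $\mathbf G$ has squared norm at most

$$C+n^{o(1)-1}\sum_{l\ge1}\big((l/n)^{4/3}+\eta^2\big)^{-1}\le n^{o(1)}\eta^{-1/2}.$$

Resampling one $\omega_{jk}$ has no effect unless $(j,k)\in\Omega_{L/2}$. In that case the resolvent identity bounds the squared Hilbert–Schmidt norm of the change in $\mathbf G$ by $n^{o(1)}/(n\eta)$. Exceptional events are handled by $\|\mathbf G\|\le1/\eta$. The Efron–Stein inequality, applied conditionally on the data, gives

$$E\|\mathbf G-\mathbf G'\|_{HS}^2\le n^{1+o(1)}q/\eta.$$

Choose $w=(u,v)/\sqrt2$ uniformly among the top $\lceil n\eta^{3/2}\rceil$ eigenvectors of $\mathbf H'$. Then

$$E\|(\mathbf G-\mathbf G')w\|^2\le n^{o(1)}q\eta^{-5/2}=o(\eta^{-2}).$$

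Let $\boldsymbol\Pi$ be the spectral projection of $\mathbf H$ on $[\gamma-\eta\log n,\infty)$. W.h.p. the eigenvalue of $w$ is $\gamma+O(\eta)$, and so

$$\|(1-\boldsymbol\Pi)w\|\le C\eta\|(1-\boldsymbol\Pi)\mathbf G'w\|\le\frac C{\log n}+C\eta\|(\mathbf G-\mathbf G')w\|=o_P(1).$$

Write $\boldsymbol\Pi w/\|\boldsymbol\Pi w\|=(\tilde u,\tilde v)/\sqrt2$. Then $\tilde u,\tilde v$ are unit vectors within $o_P(1)$ of $u,v$, and $\tilde u^*\mathbf W\tilde v\ge\gamma-\eta\log n$.

The rank of $\boldsymbol\Pi$ is at most $n^{1+o(1)}\eta^{3/2}$. By Proposition 1(2), the inner products of $\tilde v$ and $\mathbf W^*\tilde u$ with $\mathbf 1/\sqrt n$ have modulus at most $n^{o(1)}\eta^{3/4}$. Hence $\|\mathbf Q\tilde v-v\|=o_P(1)$ and, w.h.p.,

$$\operatorname{Re}\tilde u^*\mathbf{WQ}\tilde v\ge\gamma-2\eta\log n.\tag{5.8}$$

*Step 3: choosing the frequency.* Include $\omega'$ and the choice of $w$, but not $\omega$, in the $\sigma$-field $\mathcal G$ of Lemma 5. Put

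$$a=n^{-\varepsilon}\sqrt{L/q},\qquad a_{jk}=au_j\bar v_k\quad\text{on }\Omega_{3L}.$$

W.h.p. we have $|a_{jk}|\le b:=an^{\varepsilon/2-1}\le1$ and $b^2|\Omega_{3L}|\le L$. On the exceptional event set all $a_{jk}=0$.

There is a map of the circle that sends $d\omega$ to $\nu_{a_{jk}}$ and moves points by at most $|a_{jk}|$. Up to a rotation, it is the inverse of $\vartheta\mapsto\vartheta+|a_{jk}|\sin\vartheta$. Apply it to $\omega_{jk}$ on $\Omega_{3L}$, and call the resulting matrix $\hat{\mathbf Y}+\mathbf T$.

Given $\mathcal G$, the entries of $\mathbf T$ are independent, are bounded by $b$, and have means $a_{jk}/2$. Their support has $O(qn)$ points in each row and column, w.h.p. Proposition 2(3) and (5.2) give, w.h.p.,

$$\big\|\mathbf T-\tfrac12aq\,uv^*\big\|\le Cb\sqrt{qn}=o(aq).$$

Now $aq/\sqrt n=n^{-\varepsilon}\theta\gg\eta\log n$. Testing against $\tilde u,\tilde v$ and using (5.8), we obtain

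$$n^{-1/2}\|(\hat{\mathbf Y}+\mathbf T)\mathbf Q\|\ge\gamma\hat\sigma+\big(\tfrac12-o_P(1)\big)n^{-\varepsilon}\theta.$$

By Lemma 5, $\mathbf Y(\tau)$ and $\hat{\mathbf Y}+\mathbf T$ can be coupled so that w.h.p. all their entries differ by at most $e^{-L/2}$. Also $\sigma(\tau)=\hat\sigma+O(e^{-L/2})$ by (5.4). The lower bound follows. ∎

### 5.6 Proof of Theorem 3: the upper bound

Since $\|\mathbf{ZQ}\|\le\|\mathbf Z\|$, it suffices to bound $\|\mathbf Z(t)\|$. Fix a small $\varepsilon>0$. All levels $L$ below are at least $n^\varepsilon$, so errors of order $n^Ce^{-L}$ are negligible.

With independent uniform phases $\omega_{jk}$, put

$$\mathbf M_L(t)=n^{-1/2}\big(\mathbf A_L(t)+(\omega_{jk}1_{\Omega_L})\big).$$

This is a standard matrix multiplied by $\sigma(t)+O(e^{-L})$. The derivatives of its entries are bounded by $2e^L$. Up to a negligible error, $t$ may therefore be restricted to a grid of $O(e^{2L})$ points.

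*Step 1: changing the level.* Let $\mathcal U$ be a deterministic set of pairs of unit vectors with $\ell(u,v)\le\rho$, where $\rho\ge n^{-1/2}$. Write $\|\mathbf M\|_{\mathcal U}=\sup_{\mathcal U}|u^*\mathbf Mv|$. We claim that, for $n^\varepsilon\le L\le L'\le n$, with probability $1-O(n^{-2})$,

$$\sup_I\Big|\|\mathbf M_{L'}(t)\|_{\mathcal U}-\|\mathbf M_L(t)\|_{\mathcal U}\Big|\le n^{o(1)}\sqrt{L'/n}\,\big(\sqrt{q(L)}+\rho\big).\tag{5.9}$$

Condition on $\Omega_L$, assumed to satisfy (5.2), and on the observations outside it. At a fixed $t$, the two terms are, up to negligible centering errors, the same convex function of the phases on $\Omega_L$. By (5.3), its Lipschitz constant is at most $n^{o(1)-1/2}(\sqrt{q(L)}+\rho)$.

For $\mathbf M_L(t)$ these phases are independent and uniform. For $\mathbf M_{L'}(t)$, by (5.5), their joint density relative to that law is at most $(1+Ce^{-L}/q(L))^N\le2$. Both terms thus concentrate around the same median. Proposition 2(1) with $x=C\sqrt{L'}$ and a union bound over the grid give (5.9).

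Define a final level and a final matrix by

$$(L_+,\mathbf M_*)=\begin{cases}(n^{1-3\varepsilon},\ \mathbf M_{L_+}),&\alpha\le1,\\ (n^{2/(1+\alpha)},\ \mathbf Z/\sqrt n),&\alpha>1.\end{cases}$$

For small $\varepsilon$, we have $L_+\le n^{1-3\varepsilon}$ in both cases. If $\alpha>1$, then $|\Omega_{L_+}|\le n^{o(1)}L_+$ w.h.p. By Cauchy–Schwarz and (5.3), the passage from $\mathbf M_{L_+}$ to $\mathbf M_*$ then obeys (5.9) with $L=L'=L_+$.

Let $n^\varepsilon\le L_-\le L_+$. Join $L_-$ to $L_+$ by boundedly many levels with successive ratios at most $n^\varepsilon$. This gives, w.h.p. and for all $t\in I$,

$$\|\mathbf M_*(t)\|_{\mathcal U}\le\|\mathbf M_{L_-}(t)\|_{\mathcal U}+n^\varepsilon\Big(\max_{L_-\le L\le L_+}\sqrt{L^{1-\alpha}/n}+\rho\sqrt{L_+/n}\Big).\tag{5.10}$$

The estimate holds simultaneously for any $O(\log n)$ choices of $\mathcal U$.

*Step 2: removing localized vectors.* Put $d=n^{\varepsilon-\min(\alpha,1)/2}$ and $L_-=n^\varepsilon$. Apply Lemma 2 to $\mathbf M_{L_-}$ on its grid, with $x=3L_-$. Then apply (5.10) to $\mathcal U=\{\rho/2<\ell\le\rho\}$ for $\rho=2d,4d,\dots$. W.h.p., for all these sets and all $t$,

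$$\|\mathbf M_*(t)\|_{\mathcal U}\le\gamma\sigma(t)-\tfrac12c_1\sigma(t)\rho+Cd+n^{-\varepsilon/2}\rho.$$

The right side is at most $\gamma\sigma(t)$ when $\rho/d$ exceeds a constant. It remains to treat $\mathcal U_0=\{\ell\le C_1d\}$, with $C_1$ a large constant.

*Step 3: the case $\alpha>1$.* Now take $L_-=n^{1/(3\alpha+1)}$. Lemma 1 with $x=3L_-$ and a union bound over the grid give, w.h.p.,

$$\sup_I\big(\|\mathbf M_{L_-}(t)\|-\gamma\sigma(t)\big)\le C(L_-/n)^{2/3}=Cn^{-r(\alpha)}.$$

For $\mathcal U_0$, the additional error in (5.10) is at most

$$n^{\varepsilon-r(\alpha)}+C_1n^{2\varepsilon-\alpha/(1+\alpha)}.$$

Since $\alpha/(1+\alpha)\ge r(\alpha)$ for $\alpha\ge1$, we obtain $\Delta_n\le Cn^{2\varepsilon-r(\alpha)}$ w.h.p.

*Step 4: the case $\alpha\le1$.* Keep $L_-=n^\varepsilon$ and apply (5.10) to $\mathcal U_0$. Together with Step 2, this gives $\|\mathbf M_{L_+}(t)\|\le\gamma\sigma(t)+Cd$ for all $t$, w.h.p. The remainder is

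$$\mathbf Z(t)-\sqrt n\,\mathbf M_{L_+}(t)=\mathbf B_{L_+}(t)-(\omega_{jk}1_{\Omega_{L_+}}).$$

Lemma 4 with $L=m^{1/(1+\alpha)}$ gives $R_m\le m^{1/(1+\alpha)+o(1)}$. Hence $\Lambda_n/\sqrt n\le n^{-r(\alpha)+o(1)}$. By Lemma 3 and Proposition 2(3), w.h.p.

$$\Delta_n\le Cd+n^{2\varepsilon-\alpha/2}+n^{-r(\alpha)+o(1)}.$$

Finally, $\alpha/2-r(\alpha)=(1-\alpha)^2/(2\alpha+2)\ge0$. As $\varepsilon$ is arbitrary, the upper bound follows in both cases. ∎
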